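# Transcendental Universal Predictors for Sequences over Co-Trees

Claude

*Autonomous unpublished manuscript*

**Abstract—** For one observation from the order model of a finite co-tree, Petersen and Topsøe determined the universal predictor exactly, in terms of radicals. We show that this result cannot be extended even to two independent observations. Fix a length $t\ge2$ and a suspended co-tree with at least two nodes, and adjoin $m$ letters which are subject to no order relation. For all $m$ outside a set of density zero, the universal predictor for $t$ observations has a transcendental probability. If Schanuel's conjecture holds, it has a probability which cannot be written using algebraic operations, exponentials and logarithms. One order relation is thus enough. With no order relation, the predictor is rational for almost all alphabet sizes. For the Bernoulli model, we show that five is the first length at which the predictor is not algebraic.

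**Index terms—** Universal predictor, co-tree, closed form, Baker's theorem, heights.

## I. INTRODUCTION

A *co-tree* is a finite ordered set $\Lambda$ in which each node $a$ has at most one immediate successor $a^+$. It is *suspended* if it has a greatest node. Let $N(a)$ be the number of nodes $b\le a$, and let $U_a$ be the uniform distribution on them. The *order model* $\mathcal P(\Lambda)$ consists of the distributions with $P(a)\ge P(b)$ whenever $a\le b$. It is a simplex with the $U_a$ as vertices [1, Proposition 1.1].

Write $P^t$ for the law of $t$ independent observations from $P$. The *universal predictor for length $t$* is the distribution $Q^*$ on $\Lambda^t$ which attains
$$R_{\min}=\min_Q\ \max_{P\in\mathcal P(\Lambda)}D(P^t\|Q).$$
Divergence $D$ and entropy $H$ are measured in natural units. We need two pieces of background.

**Proposition 1.1 (Kuhn–Tucker criterion, see [2], [3]):** *Let $\mathcal F$ be a compact family of distributions on a finite alphabet. The minimizer of $\max_{P\in\mathcal F}D(P^t\|Q)$ is unique. It is characterized as a mixture $Q=\int P^t\,d\pi(P)$ in which $\pi$ is supported by maximizers of $D(P^t\|Q)$ over $\mathcal F$.*

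By averaging, $\pi$ may be taken invariant under any group of permutations of the letters which preserves $\mathcal F$.

**Proposition 1.2 (transfer):** *Let $\mathcal G$ be a finitely generated multiplicative group of positive algebraic numbers. Suppose that $\sum c_i\ln\alpha_i=0$, where $\alpha_i\in\mathcal G$ and the $c_i$ are real algebraic numbers. Then $\sum c_iv(\alpha_i)=0$ for every homomorphism $v$ from $\mathcal G$ to a real vector space.*

*Proof:* Baker's theorem [4, Theorem 2.1] says that logarithms of algebraic numbers which are linearly independent over $\mathbb Q$ remain so over $\overline{\mathbb Q}$. Expand the $\alpha_i$ in a basis of the free abelian group $\mathcal G$. The total coefficient of each basis element must vanish. ∎

For $t=1$, Ryabko [5] found $Q^*$ for chains. Petersen and Topsøe [1] found it for all co-trees, and their answer is an expression in radicals. They expected that no such solution exists for sequences or for Bernoulli models, and announced an argument from Galois theory. We know of no published proof.

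Other work on sequences from ordered sources gives bounds and asymptotics [6], [7]. The Bernoulli model is equivalent to the binomial channel, for which exact solutions with $t\le3$ are tabulated in [8]. The computations in [9] show the central atom of the optimal prior splitting at $t=5$.

We establish an obstruction stronger than the one announced. Let $\Lambda_m$ be the co-tree obtained from a suspended co-tree $\Lambda$ by adjoining $m$ *free letters* $1,\dots,m$, each comparable only to itself. "Almost all $m$" means all $m$ outside a set of natural density zero, which may depend on $\Lambda$ and $t$. For every $t\ge2$ and almost all $m$, the universal predictor over $\Lambda_m$ behaves as follows.

- If $|\Lambda|=1$, all its probabilities are rational (Corollary 4.1).
- If $|\Lambda|\ge2$, one of its probabilities is transcendental (Theorem 6.1).
- If $|\Lambda|\ge2$ and Schanuel's conjecture holds, one of its probabilities is not an elementary number (Theorem 7.1).

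Transcendence cannot occur for $t=1$ over any finite ordered set. In that case $Q^*$ is the unique minimizer of $\max_I|I|^{-1}\prod_{a\in I}Q(a)^{-1/|I|}$, where $I$ runs through the nonempty downward closed sets. It is therefore algebraic by the Tarski–Seidenberg theorem.

The idea of the proof is that, for $t\ge2$, the optimal prior has atoms away from the vertices of the model. Their positions satisfy linear relations among logarithms. If $Q^*$ were algebraic, Proposition 1.2 would let us replace the logarithm by any valuation, and this turns out to be too restrictive. Section II shows the mechanism on two letters. Sections III and IV locate the optimal prior over $\Lambda_m$, and Sections V–VII contain the arithmetic.

## II. THE BERNOULLI MODEL

Consider the co-tree with two incomparable nodes. Put $P_x=(1-x,x)$, $u=x(1-x)$ and $s=(1-2x)^2$. Then
$$H(P_x)=\ln2-L(s),\qquad L(s)=\sum_{n\ge1}\frac{s^n}{2n(2n-1)}.$$

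**Theorem 2.1:** *The universal predictor of the Bernoulli model is expressible by radicals for $t\le4$. For $t=5$ it has a transcendental probability.*

The cases $t\le 4$ are included only to show that five is the first such length.

*Proof:* For $t\le3$ the predictor is rational [8, Table I]. For $t=4$, give the two constant words probability $Q_0$ and every other word probability $2^{-32/7}Q_0$. This is a mixture over $x\in\{0,\frac12,1\}$, and
$$D(P_x^4\|Q)+\ln Q_0=4L(s)-\tfrac47(6s+s^2)\ln2 .$$
The right side vanishes at $s=0,1$. It is nonpositive, since $L(s)\le\frac s2+(\ln2-\frac12)s^2$ and $\frac67\ln2>\frac12$. So Proposition 1.1 applies.

Let $t=5$, and let $Q_j=Q_{5-j}$ be the value of $Q^*$ on words with $j$ ones. The divergence $D(P_x^5\|Q^*)$ is $5L(s)$ plus a polynomial in $s$ of degree at most two. Its derivative in $s$ is strictly convex, so it has at most one maximizer with $s<1$.

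A symmetric optimal prior is therefore carried by $\{0,1\}$ and one pair $\{\theta,1-\theta\}$, with $0<\theta\le\frac12$. The second pair has positive mass because $Q_1>0$. So has the first, since otherwise $R_{\min}\le\ln2<-\ln Q_0$. Hence $R_{\min}=-\ln Q_0$, and
$$\tfrac15\big(D(P_x^5\|Q^*)-R_{\min}\big)=-H(P_x)-a_{\ln}u-b_{\ln}u^2. \tag{1}$$
Here, for any homomorphism $v$, we put $a_v=v(Q_1/Q_0)$ and $b_v=v(Q_0Q_2^2/Q_1^3)$. Note that
$$a_v+b_v=2v(Q_2/Q_1),\qquad \frac{Q_2}{Q_1}=\frac{\theta(1-\theta)}{1-3\theta(1-\theta)}. \tag{2}$$
If $\theta=\frac12$, then (1) equals $L(s)-\frac13(2s+s^2)\ln2$, which is positive for small $s>0$. Thus $\theta<\frac12$.

Suppose that $Q^*$ is algebraic. By (2), so is $\theta$. The polynomial
$$G^v(x)=x\,v(\theta)+(1-x)\,v(1-\theta)-a_vu-b_vu^2$$
and its derivative vanish at $\theta$ when $v=\ln$. By Proposition 1.2 they do so for every homomorphism $v:\mathbb R_{>0}\to\mathbb Q$.

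If $\theta$ is irrational, each $G^v$ is zero or a constant times the square of a quadratic $x^2-Tx+T'$. In the latter case the two leading coefficients give $T=1$. In both cases $G^v(x)=G^v(1-x)$, so $v(\theta)=v(1-\theta)$. As this holds for all $v$, we get $\theta=\frac12$, a contradiction.

Hence $\theta=p/(p+q)$ with coprime $0<p<q$, and $Q_2/Q_1=pq/n$ with $n=(p+q)^2-3pq$. The integer $n$ is prime to $pq$, is not divisible by 9, and shares no prime other than 3 with $p+q$. Recall that every $\ell$-adic valuation extends to a homomorphism $\mathbb R_{>0}\to\mathbb Q$.

If $n>3$, use the valuation at a prime $\ell\ne3$ dividing $n$. Then $G^v=-u(a_v+b_vu)$, and the double zero at $\theta\neq\frac12$ forces $a_v=b_v=0$. This contradicts (2).

The remaining case is $n=3$, $\theta=\frac13$. For the 2-adic valuation the double zero gives $9a_v+2b_v=27$ and $9a_v+4b_v=-27$. Thus $a_v+b_v=-18$, whereas (2) gives $2$. ∎

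## III. A RESTRICTED PROBLEM

From now on, fix $t\ge2$ and a suspended co-tree $\Lambda$ with greatest node $r$. Fix also $0<\eta\le\frac14$. Call $m$ *regular* if there is a positive integer $k$ such that, with $\lambda=\ln(m/k)$,
$$\tau=\tfrac12(t-1)\lambda-\tfrac23(t-2)-k\quad\text{satisfies}\quad|\tau|\le\tfrac12-\eta. \tag{3}$$

Apart from finitely many, the other values of $m$ lie in intervals $\big(z_k,\ z_k(1+\frac1k)e^{4\eta/(t-1)}\big)$ with $z_{k+1}/z_k\ge e^{2/(t-1)}$. Their upper density tends to zero with $\eta$. So a statement holds for almost all $m$ if, for each $\eta$, it holds for all large regular $m$.

We assume throughout that $m$ is regular and large. **All implied constants depend only on $\Lambda,t,\eta$.** Note that $\binom t2\lambda=tk+O(1)$ and $\ln m=O(k)$.

Let $U_S$ be the uniform distribution on a set $S$ of free letters. Let $\mathcal F\subset\mathcal P(\Lambda_m)$ consist of the following distributions:

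- *type 0:* $U_S$ with $|S|=k$;
- *type $c$, for $c\in\Lambda$:* $P_{c,y,S}=yU_c+(1-y)U_S$ with $|S|=k-1$ and $\frac12\le ky\le2$.

Let $Q$ and $\pi$ solve the problem of Proposition 1.1 for $\mathcal F$, with $\pi$ invariant under permutations of the free letters. Put $f(P)=D(P^t\|Q)$ and $R=\max_{\mathcal F}f$. Let $\pi_0$ and $\pi_c$ be the masses of the types. As $R$ is finite, $Q$ is positive everywhere and $\pi_r>0$.

For a word $w$, let $i$ be the number of positions with a letter in $\Lambda$, and let $j$ be the number of distinct free letters. If $i\ge1$, let $a$ be the least upper bound of the letters from $\Lambda$. Put
$$A=ky,\qquad B=\frac{k(1-y)}{k-1},$$
$$M_i(a)=\int_{\text{types }c\ge a}\Big(\frac A{N(c)}\Big)^iB^{t-i}\,d\pi,\qquad M_0=\int_{\text{types }c\in\Lambda}B^t\,d\pi .$$
With $(n)_j$ denoting the falling factorial, we have
$$Q(w)=k^{-t}\frac{(k-1)_j}{(m)_j}M_i(a)\qquad(i\ge1), \tag{4}$$
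$$Q(w)=Q_j:=k^{-t}\frac{(k)_j}{(m)_j}\Big(\pi_0+\big(1-\tfrac jk\big)M_0\Big)\qquad(i=0). \tag{5}$$

Put $g_i(a)=-\ln(mM_i(a)/k)$. The last factor in (5) is $1+O(1/k)$. Therefore
$$-\ln Q(w)=t\ln k+\lambda j+\mathbf 1_{i\ge1}\big(\lambda+g_i(a)\big)+e(w),$$
where $e(w)=O(1/k)$ depends only on $j$ and on whether $i\ge1$.

Write a general $P\in\mathcal P(\Lambda_m)$ as $yp+\sum_{l=1}^mx_l\delta_l$ with $p\in\mathcal P(\Lambda)$. Put $x_0=y$ and $\mathbf x=(x_0,\dots,x_m)$. Taking expectations gives the exact identity
$$f(P)=t(\lambda-1)+\sum_{l=0}^m\phi(x_l)+\varepsilon(\mathbf x)+T(y,p), \tag{6}$$
where
$$\phi(x)=tx\ln(kx)+tx+\lambda\big(1-(1-x)^t-tx\big),$$
$$T(y,p)=-tyH(p)+\sum_{i=1}^t\binom ti y^i(1-y)^{t-i}\,\bar g_i(p).$$
Here $\varepsilon(\mathbf x)$ is the mean of $e(w)$, and $\bar g_i(p)$ is the mean of $g_i$ at the least upper bound of $i$ independent draws from $p$.

For bounded $\xi=kx$ we have
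$$\begin{aligned}\phi(x)/x&=t(\ln\xi+1-\xi)+O(1/k),\\ \phi'(x)&=t(\ln\xi+2-2\xi)+O(1/k),\\ \phi''(x)&=tk(1/\xi-2)+O(1).\end{aligned} \tag{7}$$
For large $\xi$, use $1-(1-x)^t-tx\le-x^2$. Together these give a constant $c_0>0$ such that, for all $0<x\le1$,
$$\phi(x)/x\le-c_0\,\omega(kx)+O(1/k),\qquad \omega(\xi)=\min\big(|\xi-1|,|\xi-1|^2\big). \tag{8}$$

The function $\varepsilon$ is the diagonal of a $t$-linear form with coefficients $O(1/k)$. It has two properties.

**(E1)** Along a segment in the simplex with direction $\mathbf d$, its first two derivatives are $O(\|\mathbf d\|_1/k)$ and $O(\|\mathbf d\|_1^2/k)$.

**(E2)** Let $\mathbf x$ be uniform on $n$ indices. In each of the cases $x_0=0$ and $x_0=1/n$, the value $\varepsilon(\mathbf x)$ is a polynomial in $1/n$ of degree at most $t$ with coefficients $O(1/k)$. For $n\sim k$, changing $n$ by one therefore changes it by $O(k^{-3})$.

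**Lemma 3.1:** *All $g_i(a)$ are $O(1)$. Moreover $\pi_0>0$, so that $R=f(U_S)$ for $|S|=k$.*

*Proof:* On $\mathcal F$, (6) and (7) give $f=t(\lambda-1)+T+O(1/k)$. Also $M_i(a)\asymp\sum_{c\ge a}\pi_c$.

Choose $c\in\Lambda$ with $\pi_c$ largest, and put $\gamma=-\ln(m\pi_c/k)$. Then $g_i(a)\ge\gamma-O(1)$ for all $a$, and $g_i(a)=\gamma+O(1)$ for $a\le c$. Some $P$ of type $c$ has $f(P)=R\ge f(U_S)$. Under $P^t$ the event $i\ge1$ has probability $\asymp1/k$, so $\gamma\ge-O(1)$. This bounds all $g_i(a)$ from below and gives $1-\pi_0=O(k/m)$.

Thus $R=f(U_S)$. The inequality $f\le R$ for type $r$ now yields $g_1(r)\le O(1)$. Finally, $g_i(a)\le g_1(r)+O(1)$. ∎

Consequently,
$$T(y,p)=ty\,\Delta(p)+y^2\Theta(y,p),\qquad\Delta(p)=\bar g_1(p)-H(p),$$
where $\Theta$ is a polynomial of bounded degree with bounded coefficients, and
$$\Theta(0,p)=\tbinom t2\big(\bar g_2(p)-2\bar g_1(p)\big). \tag{9}$$
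By (6) and (E1), $0\ge f(P_{c,1/k,S})-R=t\Delta(U_c)/k+O(k^{-2})$. Since $\Delta$ is convex,
$$\Delta(p)\le O(1/k)\quad\text{on }\mathcal P(\Lambda). \tag{10}$$

## IV. THE SHAPE OF THE UNIVERSAL PREDICTOR

**Theorem 4.1:** *For large regular $m$, every maximizer of $f$ over $\mathcal P(\Lambda_m)$ lies in $\mathcal F$. Hence $Q=Q^*$. Put $\sigma=\{c\in\Lambda:\pi_c>0\}$. For each $c\in\sigma$, all distributions of type $c$ in the support of $\pi$ have the same parameter $y_c$, and*
$$y_c=1/k+O(k^{-2}),\qquad\Delta(U_c)=O(1/k).$$

*Proof:* Let $P$ be a maximizer, so that $f(P)\ge R$.

*Step 1: each positive $x_l$ is close to $1/k$.* Since $T=O(y)$, (6) and (8) give
$$\sum_lx_l\,\omega(kx_l)=O(y+1/k).$$
The term $l=0$ shows that $y=O(1/k)$. So the sum is $O(1/k)$, and every $x_l$ is $O(1/k)$. By Markov's inequality, at least half the mass lies on free letters with $kx_l=1+O(k^{-1/2})$. There are at least $k/3$ such letters.

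Take any $l$ with $x_l>0$, and spread its mass equally over these letters, omitting $l$ itself. The result lies in the model. Each recipient gains $O(k^{-2})$, and $\phi'=O(k^{-1/2})$ in the relevant range. The change in $f$ is therefore
$$-\phi(x_l)-\mathbf 1_{l=0}\,ty\Delta(p)+O(x_lk^{-1/2}).$$
It cannot be positive. By (8) and (10), $kx_l=1+O(k^{-1/4})$, and $\Delta(p)=o(1)$ if $y>0$. In particular, $\mathbf x$ has $n=k(1+o(1))$ positive entries.

*Step 2: the positive free masses are equal, and $p$ is a vertex.* Exchanging two positive free masses preserves $f$. If they differ, (7) and (E1) show that $f$ is strictly concave on the segment joining the two distributions. The midpoint would then be better.

Suppose $y>0$. The function $-H(p)-\frac12\|p\|_2^2$ is convex, and the Hessian of $y\Theta$ in $p$ is $O(1/k)$. So $T(y,\cdot)$ is strictly convex, and $p=U_c$ for some $c$.

*Step 3: if $y=0$, then $n=k$.* Put $\Psi(z)=z\phi(1/z)$. For $z=k(1+o(1))$,
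$$\Psi'(z)=\frac t{z^2}\Big(-z+\frac{(t-1)\lambda}2-\frac{(t-1)(t-2)\lambda}{3z}+O\big(\tfrac1k\big)\Big)=\frac t{z^2}\big(k+\tau-z+o(1)\big).$$
If $n\ne k$, let $n'$ be the neighbour of $n$ in the direction of $k$. Integration and (3) give
$$\Psi(n')-\Psi(n)\ge\frac t{n^2}\big(\eta-o(1)\big)\ge\frac\eta{k^2}. \tag{11}$$
By (E2), $f(U_S)$ increases strictly as $|S|$ moves from $n$ to $k$. This settles the case $y=0$. It also shows that $f(U_S)\le R$ whenever $|S|=k(1+o(1))$.

*Step 4: if $y>0$, then $n=k$.* Put $\Delta=\Delta(U_c)$ and $f_n(z)=f(zU_c+(1-z)U_S)$, where $|S|=n-1$. By (6), (7) and (E1),
$$f_n''(z)\le-k\quad\text{for }\tfrac34\le kz\le\tfrac43,\qquad f_n'(1/n)=t\Delta+O(1/k). \tag{12}$$
Hence
$$R\le f(P)\le f_n(1/n)+O\big(\Delta^2/k+k^{-3}\big).$$
Step 3 and (E1) give $f_n(1/n)\le R+t\Delta/n+O(k^{-2})$. As $\Delta=o(1)$, these inequalities imply $\Delta\ge-O(1/k)$. With (10), we get $\Delta=O(1/k)$ and $f(P)\le f_n(1/n)+O(k^{-3})$.

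If $n\neq k$, then (11) and (E2) give
$$f_{n'}(1/n')-f_n(1/n)\ge\eta k^{-2}-O(k^{-3}),$$
which contradicts maximality. So $n=k$. By (12), $y$ is determined by $c$ and equals $1/k+O(k^{-2})$.

Thus the maximum of $f$ over the whole model is $R$, and Proposition 1.1 gives $Q=Q^*$. ∎

Write $A_c,B_c$ for the values of $A,B$ at $y_c$, and put $\rho_c=A_c/(N(c)B_c)$. Then
$$M_i(a)=\sum_{c\in\sigma,\ c\ge a}\pi_cB_c^t\rho_c^i. \tag{13}$$
As in [1], let $\bar a$ be the least node of $\sigma$ with $\bar a\ge a$. Clearly $M_i(a)=M_i(\bar a)$.

**Corollary 4.1:** *If $|\Lambda|=1$, then for almost all $m$ the predictor is rational. Namely, $Q^*(w)=k^{-t}(k)_J/(m+1)_J$, where $J$ is the number of distinct letters of $w$ and $k$ is given by (3).*

*Proof:* Both $Q^*$ and the set of maximizers are invariant under all permutations of the $m+1$ letters. Every maximizer can be permuted into one with $y=0$, so it is uniform on $k$ letters. Average $\pi$ over all permutations. ∎

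For $t=2$, this corollary is closely related to the inequalities between entropy and the index of coincidence in [10], [11].

For general $\Lambda$, the solution of [1] survives as a limit. Let $\tilde\kappa^*=-\ln P^*-R_{\min}$ be the relativized universal code for one observation over $\Lambda$, where $P^*$ is the corresponding predictor.

**Corollary 4.2:** *As $m\to\infty$ through regular values, $m\,Q^*(w_1=a)\to e^{-\tilde\kappa^*(a)}$ for each $a\in\Lambda$.*

*Proof:* By (13), the left side is $e^{-g_1(a)}(1+O(1/k))$. Any limit point $g$ of $g_1$ is nondecreasing, and (10) gives $\sum_{b\le a}g(b)\le N(a)\ln N(a)$. By Theorem 4.1, equality holds if $a=r$ or $g(a)<g(a^+)$. These properties characterize $\tilde\kappa^*$ [1, Proposition 3.1]. ∎

An order relation moves at least one $y_c$ away from $1/k$.

**Lemma 4.1:** *If $|\Lambda|\ge2$, then $B_c\ne1$ for some $c\in\sigma$.*

*Proof:* Let $b$ be minimal in $\sigma$. Then $g_1(a)=g_1(b)$ for $a\le b$, so $g_1(b)=\ln N(b)+O(1/k)$ by Theorem 4.1. Applying (10) to a minimal node $a\le b$ gives $g_1(b)\le O(1/k)$. Thus $N(b)=1$ and $g_1(b)=O(1/k)$.

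Suppose that $y_c=1/k$ for all $c\in\sigma$. For the function $f_k$ belonging to $b$,
$$f_k(1/k)-k^{-1}f_k'(1/k)-R=0.$$
Insert (6), with $R=f(U_S)$. The terms in $\phi$ and $\Delta$ cancel exactly. By (E1) and Taylor's formula, the terms in $\varepsilon$ give, up to $O(k^{-3})$, the difference between its values at the uniform distributions on $k-1$ and on $k$ free letters. That difference is $O(k^{-3})$ by (E2).

What remains is $-k^{-2}\Theta(0,U_b)=O(k^{-3})$. By (9), $g_2(b)=O(1/k)$, so $M_2(b)/M_1(b)=1+O(1/k)$. On the other hand, $N(r)\geq2$ and Lemma 3.1 give
$$M_1(b)-M_2(b)=\sum_{c\ge b}\pi_c\big(N(c)^{-1}-N(c)^{-2}\big)\ge\tfrac12M_1(r)\asymp M_1(b).$$
This is a contradiction. ∎

## V. ADMISSIBLE HOMOMORPHISMS

Let $E$ be the field generated over $\mathbb Q$ by the values of $Q$. Taking differences in (13) shows that $\pi_cB_c^t\rho_c^i\in E$ for $i=1,2$. Hence $\rho_c$, $y_c$ and $\pi_c$ lie in $E$.

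Let $\mathcal S\subset E$ consist of $k$, the values of $Q$, and the numbers $A_c,B_c,N(c)$ for $c\in\sigma$. It has $O(1)$ elements. Let $\mathcal G$ be the multiplicative group it generates. For $a\in\Lambda$, put
$$q_a=\frac{Q(a,1,\dots,t-1)}{Q_t},\qquad s_a=\frac{Q(a,a,1,\dots,t-2)}{Q_t},\qquad s_0=\frac{Q_{t-1}}{Q_t}.$$

**Lemma 5.1:** *Each element of $\mathcal S$ is obtained from $m$, $k$ and the numbers $B_c,q_c$ ($c\in\sigma$) by $O(1)$ field operations.*

*Proof:* We have $A_c=k-(k-1)B_c$. Equations (4) and (13) give the ratios $\pi_c/Q_t$, and then (5) gives $\pi_0/Q_t$. These ratios sum to $1/Q_t$. Now use (4) and (5) again. ∎

Put $U=U_{\{1,\dots,k\}}$ and $P_{c,z}=zU_c+(1-z)U_{\{1,\dots,k-1\}}$. For a homomorphism $v$ from $\mathcal G$ to a real vector space, define
$$G_c^v(z)=\sum_wP_{c,z}^t(w)\,v\Big(\frac{P^t_{c,y_c}(w)}{Q(w)}\Big)-\sum_wU^t(w)\,v\Big(\frac{U^t(w)}{Q(w)}\Big).$$
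The sums run over the supports of $P_{c,y_c}^t$ and $U^t$. This is a polynomial in $z$ of degree at most $t$. Its coefficients are fixed rational combinations of values of $v$.

Call $v$ *admissible* if $G_c^v$ and its derivative vanish at $y_c$ for every $c\in\sigma$. For $0<z<1$,
$$G_c^{\ln}(z)=f(P_{c,z})-R-tD(P_{c,z}\|P_{c,y_c}).$$
This is zero at $y_c$ and negative elsewhere. Thus **the logarithm is admissible, and no $G_c^{\ln}$ is the zero polynomial.**

**Lemma 5.2:** *Let $v$ be admissible, with values in a normed space, and put $\|v\|=\max_{\alpha\in\mathcal S}|v(\alpha)|$. For $c\in\sigma$:*

(a) $|v(B_c)|=O(\|v\|/k^2)$.

(b) $|v(q_c)|=O\big(\|v\|/k+\sum_{d\in\sigma}|v(A_d/N(d))|\big)$.

(c) *If $v$ vanishes on all $A_d,B_d,N(d)$, then $|v(s_c)-v(s_0)|=O(\|v\|/k)$.*

*Proof:* Scale so that $\|v\|\le1$. Conditioning on $i$, write
$$G_c^v(z)=\sum_{i=0}^t\binom ti z^i(1-z)^{t-i}\gamma_i,\qquad\gamma_i=O(1).$$
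The coefficients of $1,z,z^2$ are $\gamma_0$, $t(\gamma_1-\gamma_0)$ and $\binom t2(\gamma_2-2\gamma_1+\gamma_0)$. Both $G'$ and $G-zG'$ vanish at $y_c=1/k+O(k^{-2})$, where $G=G_c^v$. It follows that
$$\gamma_1=O(1/k),\qquad\gamma_0=\tbinom t2k^{-2}\gamma_2+O(k^{-3}). \tag{14}$$

For $t$ uniform draws from $n$ free letters, the mean of $v(Q_j)$ is a polynomial in $1/n$ with bounded coefficients. It begins with $v(Q_t)+\binom t2v(s_0)/n$. Comparing $n=k-1$ with $n=k$ gives
$$\gamma_0=t\,v(B_c)-\tbinom t2k^{-2}v(s_0)+O(k^{-3}).$$
With (14), this proves (a).

Given $i$, the free letters of the word are distinct except with probability $O(1/k)$. Hence
$$\gamma_1=v(A_c/N(c))+(t-1)v(B_c)-N(c)^{-1}\sum_{a\le c}v(q_a)+O(1/k),$$
$$\gamma_2=2v(A_c/N(c))+(t-2)v(B_c)-N(c)^{-2}\sum_{a,b\le c}v(s_{a\vee b})+O(1/k).$$
Since $q_a=q_{\bar a}$, the relations $\gamma_1=O(1/k)$ form a triangular system in the $v(q_c)$, $c\in\sigma$. Its diagonal entries have absolute value at least $1/|\Lambda|$. Induction from the bottom of $\sigma$ gives (b).

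Under the hypothesis of (c), the two expressions for $\gamma_0$ give $\gamma_2=-v(s_0)+O(1/k)$. So the average of $v(s_{a\vee b})-v(s_0)$ over $a,b\le c$ is $O(1/k)$. Since $s_a=s_{\bar a}$, the same induction applies. ∎

## VI. TRANSCENDENCE

We use the following facts about the absolute logarithmic height $h$ [12, Chapter 1].

- The height of a sum, difference, product or quotient of $\alpha$ and $\beta$ is at most $h(\alpha)+h(\beta)+\ln2$. For positive integers, $h(n)=\ln n$.
- In a number field, $h(\alpha)$ is half the $\ell^1$ norm of the vector of normalized logarithmic absolute values of $\alpha$.
- By the theorems of Northcott and Kronecker, there is $\delta_t>0$ such that every nonzero algebraic number of degree at most $t$ and height below $\delta_t$ is a root of unity.

The proof bounds a height by a small multiple of itself plus a known term. This device is familiar from work on curves in multiplicative groups [13].

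**Theorem 6.1:** *Let $t\ge2$, and let $\Lambda$ be a suspended co-tree with at least two nodes. For almost all $m$, the universal predictor for length $t$ over $\Lambda_m$ has a transcendental probability.*

*Proof:* Let $m$ be large and regular, and suppose that $E$ is a number field. By Proposition 1.2, every homomorphism on $\mathcal G$ is admissible.

On $\mathcal G$, the logarithm is a real linear combination of homomorphisms to $\mathbb Z$. For each $c$, one of these has $G_c^v\ne0$. So $y_c$, and with it $B_c$, has degree at most $t$.

Now let $v(\alpha)$ be the vector of normalized logarithmic absolute values, normed so that $|v(\alpha)|=h(\alpha)$. Put $\hat h=\max_{\mathcal S}h$. Lemma 5.2 and the relation $A_c=k-(k-1)B_c$ give in turn
$$h(B_c)=O(\hat h/k^2),\qquad h(A_c)=O(\hat h/k^2+\ln k),\qquad h(q_c)=O(\hat h/k+\ln k).$$
By Lemma 5.1,
$$\hat h=O(\hat h/k+\ln m).$$
The constants do not depend on the field $E$. For large $k$ we conclude that $\hat h=O(\ln m)=O(k)$, and so $h(B_c)=O(1/k)<\delta_t$.

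Each $B_c$ is therefore a positive root of unity, that is, $B_c=1$. This contradicts Lemma 4.1. ∎

## VII. EXPONENTIALS AND LOGARITHMS

A transcendental number such as $2^{\sqrt2}$ may still have a closed form. Call a number *elementary* if it belongs to the smallest algebraically closed subfield of $\mathbb C$ which is closed under exponentials and logarithms.

*Schanuel's conjecture* states that, if $z_1,\dots,z_n\in\mathbb C$ are linearly independent over $\mathbb Q$, then $\mathbb Q(z_1,\dots,z_n,e^{z_1},\dots,e^{z_n})$ has transcendence degree at least $n$. We apply it to a shortest tower of fields, following Lin [14] and Chow [15].

We first need a fact about a function field $F$ in one variable over an algebraically closed field $K$. Give the real divisors half the $\ell^1$ norm, and put $h(\alpha)=|\operatorname{div}\alpha|$. This is the degree of $\alpha$. It is subadditive under the four field operations, and vanishes exactly on $K$ (with $h(0)=0$).

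For a fixed $\zeta\in F^*$, let $v(\alpha)$ be the class of $\operatorname{div}\alpha$ modulo $\mathbb R\operatorname{div}\zeta$, with the quotient norm. Then $|v(\alpha)|\le h(\alpha)$.

**Lemma 7.1:** *If $\alpha+\beta=\gamma$ with $\alpha,\beta,\gamma\in F^*$, then*
$$h(\alpha/\gamma)\le2\max\big(|v(\alpha/\gamma)|,|v(\beta/\gamma)|\big).$$

*Proof:* Take $\gamma=1$. Then $\alpha$ and $\beta$ have the same polar divisor and no common zero. So, for real $x,x'$,
$$|x'\operatorname{div}\alpha-x\operatorname{div}\beta|\ge\tfrac12h(\alpha)(|x|+|x'|).$$
Write $\operatorname{div}\alpha=x\operatorname{div}\zeta+e$ and $\operatorname{div}\beta=x'\operatorname{div}\zeta+e'$, with $|e|=|v(\alpha)|$ and $|e'|=|v(\beta)|$. The left side above becomes $|x'e-xe'|$, which proves the claim unless $x=x'=0$. In that case $h(\alpha)=|e|$. ∎

**Theorem 7.1:** *Assume Schanuel's conjecture. Let $t\ge2$, and let $\Lambda$ be a suspended co-tree with at least two nodes. For almost all $m$, the universal predictor for length $t$ over $\Lambda_m$ has a probability which is not elementary.*

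*Proof:* Let $m$ be large and regular, and suppose that all probabilities are elementary. Then there is a tower
$$\overline{\mathbb Q}=K_0\subset K_1\subset\dots\subset K_n,\qquad E\subset K_n,$$
where $K_i$ is the algebraic closure of $K_{i-1}(\alpha_i,e^{\alpha_i})$, and one of $\alpha_i,e^{\alpha_i}$ lies in $K_{i-1}$.

Choose $n$ minimal. Theorem 6.1 gives $n\ge1$. By minimality every step is proper and $E\not\subset K_{n-1}$. Hence $K_n$ has transcendence degree $n$, and the $\alpha_i$ are linearly independent over $\mathbb Q$. Let $V$ be their $\mathbb Q$-span.

Choose $\beta_1,\dots,\beta_\nu\in\mathcal G$ whose logarithms form a basis, modulo $V$, of the $\mathbb Q$-span of $\ln\mathcal G$. On $\mathcal G$ we can write
$$\ln=v_0+\sum_{l=1}^\nu(\ln\beta_l)\,v_l$$
with homomorphisms $v_0:\mathcal G\to V\cap\mathbb R$ and $v_l:\mathcal G\to\mathbb Q$. Schanuel's conjecture, applied to the $\alpha_i$ and the $\ln\beta_l$, shows that the $\ln\beta_l$ are algebraically independent over $K_n$. Since $V$ and the $y_c$ lie in $K_n$, each of $v_0,\dots,v_\nu$ is admissible.

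Put $K=K_{n-1}$, $\zeta=e^{\alpha_n}$ and $F=K(E,\zeta)$. This is a function field in one variable over $K$. Define $h$ and $v$ as before Lemma 7.1. For $\beta\in\mathcal G$ and a suitable integer $d>0$,
$$\beta^d\prod_l\beta_l^{-d\,v_l(\beta)}=e^{d\,v_0(\beta)}\in K^*\zeta^{\mathbb Z}.$$
Thus $v=\sum_{l\ge1}v(\beta_l)v_l$ on $\mathcal G$, and $v$ is admissible.

Put $\hat h=\max_{\mathcal S}h$. It is positive because $E\not\subset K$. Call $\alpha$ *small* if $h(\alpha)=O(\hat h/k)$. It suffices to show that all $B_c$ and $q_c$ are small. Indeed, Lemma 5.1 then gives $\hat h=O(\hat h/k)$, which is impossible for large $k$.

*Case 1: $\zeta\in K$.* Here $|v(\alpha)|=h(\alpha)$. By Lemma 5.2(a), the $B_c$ and hence the $A_c$ are small. By (b), so are the $q_c$.

*Case 2: $\alpha_n\in K$.* Now $V\subset K$, so all the polynomials $G_c^{v_l}$, $0\le l\le\nu$, lie in $K[z]$. For each $c$ one of them is nonzero. Hence $y_c\in K$, and so $A_c,B_c,\rho_c\in K$. Also $s_r/q_r\in K$. Lemma 5.2(b) and (c) give
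$$|v(q_c)|,\ |v(s_c)|,\ |v(s_0)|=O(\hat h/k). \tag{15}$$

We show that each $\pi_c/\pi_r$ is small, by induction from the top of $\sigma$. For $c\ne r$, (13) gives
$$\rho_cM_1(c)-M_2(c)=\sum_{d\in\sigma,\ d>c}\pi_dB_d^t\rho_d(\rho_c-\rho_d)=:\gamma .$$
Here $\gamma>0$, since $\rho_d=(1+O(1/k))/N(d)$. By the induction hypothesis, $\gamma/\pi_r$ is small. Up to factors in $K^*$, the ratios $M_1(c)/\pi_r$ and $M_2(c)/\pi_r$ equal $q_c/q_r$ and $s_c/q_r$. By (15) and Lemma 7.1, $M_1(c)/\gamma$ is small. Hence $M_1(c)/\pi_r$ is small, and by (13) so is $\pi_c/\pi_r$.

It follows that $M_0/\pi_r$ is small. Next, (5) gives
$$k^t\frac{(m)_{t-1}}{(k)_{t-1}}Q_{t-1}-k^t\frac{(m)_t}{(k)_t}Q_t=\frac{M_0}k .$$
Up to factors in $K^*$, the ratios $Q_{t-1}/\pi_r$ and $Q_t/\pi_r$ equal $s_0/q_r$ and $1/q_r$. By (15) and Lemma 7.1, $Q_t/M_0$ is small. Thus every $\pi_c/Q_t$ is small, and so is every $q_c$. ∎

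## VIII. CONCLUDING REMARKS

For one observation, the predictor of a direct sum of co-trees is obtained from those of its components by a simple weighting [1]. Adjoining free letters is then harmless. Theorem 6.1 shows that the same operation gives transcendental predictors at every length $t\ge2$, even when the only constraint in the model is one inequality $P(a)\ge P(b)$. So $t=1$ is the only length for which all co-trees have predictors expressible by radicals.

The results have the following limits. We have not computed how large $m$ must be. We have not treated the exceptional $m$, near which two values of $k$ compete, or the suspended co-tree obtained by placing a new node above $\Lambda_m$. The theorems concern the predictor and do not decide the arithmetic nature of $R_{\min}$. For the Bernoulli model, we leave the lengths $t\ge6$ open.

## REFERENCES

[1] H. D. Petersen and F. Topsøe, "Computation of universal objects for distributions over co-trees," *IEEE Trans. Inf. Theory*, vol. 58, no. 12, pp. 7021–7035, 2012. Numbering and attributed remarks follow the manuscript version.

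[2] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[3] J. H. B. Kemperman, "On the Shannon capacity of an arbitrary channel," *Indag. Math.*, vol. 36, 1974.

[4] A. Baker, *Transcendental Number Theory*. Cambridge Univ. Press, 1975.

[5] B. Ya. Ryabko, "Encoding a source with unknown but ordered probabilities," *Probl. Inf. Transm.*, vol. 15, 1979.

[6] G. I. Shamir, "Universal source coding for monotonic and fast decaying monotonic distributions," arXiv:0704.0838.

[7] M. Drmota, G. I. Shamir and W. Szpankowski, "Sequential universal modeling for non-binary sequences with constrained distributions," arXiv:2005.10320.

[8] I. Zieder, A. Favano, L. Barletta and A. Dytso, "Binomial channel: On the capacity-achieving distribution and bounds on the capacity," arXiv:2401.12818.

[9] N. Farsad et al., "Capacities and optimal input distributions for particle-intensity channels," arXiv:2005.10682.

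[10] P. Harremoës and F. Topsøe, "Inequalities between entropy and index of coincidence derived from information diagrams," *IEEE Trans. Inf. Theory*, vol. 47, no. 7, 2001.

[11] F. Topsøe, "Entropy lower bounds related to a problem of universal coding and prediction," *J. Inequal. Pure Appl. Math.*, vol. 7, no. 2, art. 59, 2006.

[12] E. Bombieri and W. Gubler, *Heights in Diophantine Geometry*. Cambridge Univ. Press, 2006.

[13] E. Bombieri, D. Masser and U. Zannier, "Intersecting a curve with algebraic subgroups of multiplicative groups," *Int. Math. Res. Not.*, no. 20, 1999.

[14] F.-C. Lin, "Schanuel's conjecture implies Ritt's conjectures," *Chinese J. Math.*, vol. 11, 1983.

[15] T. Y. Chow, "What is a closed-form number?" *Amer. Math. Monthly*, vol. 106, no. 5, 1999.
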